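# Malleable Coding: The Palimpsest Region Is Uncomputable under Hamming Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the palimpsest problem of Varshney, Kusuma, and Goyal, a memoryless source is compressed losslessly, edited by a memoryless channel, and compressed again. The problem asks for the trade-off between the rate and the expected number of stored symbols that must be rewritten. We show that this trade-off is uncomputable for binary storage and Hamming distance. There is one finite source alphabet on which no algorithm, given the rational joint distribution of an old and a new letter, can approximate to prescribed accuracy the least rewriting cost at the entropy rate. This holds for block codes and for variable-length codes, even with reversible editing. For that alphabet, the achievable region has no finite-letter entropy formula with auxiliary variables of bounded cardinality. The proof reduces from the subgroup tests of Bowen, Chapman, Lubotzky, and Vidick. Its main step shows that, for suitable sources with rare edits, nearly optimal encoders yield finite graphs that nearly obey prescribed local constraints.

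## I. Introduction

The rate of a lossless block code does not depend on which typical sequence receives which codeword. Varshney, Kusuma, and Goyal [1] asked how this freedom should be used when the data will be edited. A source word $X_1^n$ is stored in compressed form, a memoryless process turns it into $Y_1^n$, and the stored word must be changed into the codeword of $Y_1^n$. Their *palimpsest problem* is to determine the achievable triples $(K,L,M)$, where $K$ and $L$ are the two rates and $M$ is the expected edit distance between the codewords per source letter.

They described achievable triples through a graph embedding problem whose size grows with the block length. A coding theorem of the usual kind would remove the block length from this description. Such a theorem exists for the related problem in which a fixed prefix of the codeword is reused [2].

We prove that none exists for the palimpsest problem with binary storage and Hamming distance. For one fixed, very large source alphabet, the least $M$ achievable at $K=L=H(X)$ is not a computable function of the source distribution. Moreover, the triples that are not achievable cannot be enumerated. Every sound, mechanically checkable method of proving converses therefore fails for some source on this alphabet. Both conclusions hold for the block and the variable-length problems of [1], with stationary editing.

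The obstacle to such a result is that the problem leaves little to design. There is no transmission channel, network, or side information, and the cost function is fixed. Only the law of one pair of letters can be chosen, while the encoder is an arbitrary map on long blocks. We choose this law so that an economical encoder must let rarely edited components of some letters share storage with frequently edited components of others. The pattern of sharing is a finite graph, and decodability forces this graph to satisfy local constraints of our choice.

*Outline and Preview.* Section II illustrates the sharing mechanism, Section III reviews earlier work, and Section IV states the problem. Section V turns the halting problem into a question about wiring diagrams. Section VI builds the source and converts a valid diagram into a code. Section VII proves the converse, Theorem 2, which recovers nearly valid diagrams from arbitrary codes. The main result is Theorem 3 in Section VIII, and Section IX discusses its limits. Three auxiliary proofs are in the appendices.

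## II. Simple Examples

Suppose that a letter has several independent components. Each takes values in a subset of a hypercube, and an edit moves it along one edge.

*a) Separate storage.* Store each component verbatim. Every edit then costs one rewritten bit, but space is wasted when the subsets are sparse.

*b) A host and a guest.* Let one component, the *host*, take values in $\{000,100,010,001\}$. Let another, the *guest*, be a single bit. Store the host, complemented when the guest equals one. Three cells now hold both components. A host edit costs one and a guest edit costs three, which is attractive when guest edits are much rarer.

*c) A condition on the wiring.* Take two hosts, each offering two triples of cells. Suppose that in either host, complementing both triples can be mistaken for a change of state. One guest uses a triple in each host and has two states that differ in exactly these two bits.

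Suppose the other two triples go to different guests, each able to change that bit alone. Then all four triples can be complemented unnoticed, and decoding fails. This failure is avoided if they go to a single guest with no two states differing in exactly those two bits. Thus decodability can force a path of hosts and guests to close up into a cycle.

## III. Background

### A. Compression with Cheap Updates

For write-efficient memories, where the encoder may read the stored word, Ahlswede and Zhang [3] found a single-letter characterization. A palimpsest codeword must depend on the current version alone. Montanari and Mossel [4] constructed encoders of bounded sensitivity that approach the entropy for a dense set of sources. Vatedka and Tchamkerten [5] studied compression with local updates. These results do not determine the optimal malleability cost. Finding the smallest hypercube that contains a given finite graph is NP-hard, even for trees [6], but that problem is decidable.

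### B. Uncomputability

Uncomputability is known for channels with memory [7], and undecidability for network coding [8]. Recently Xiao [9] treated quantum capacity, and Wydaeghe [10] constructed a Gaussian network whose capacity is a noncomputable number. Related results for discrete relay and interference channels are surveyed in [10]. All of these reductions design a channel or a network.

Like [9], we start from the following theorem of Bowen, Chapman, Lubotzky, and Vidick, which builds on $\mathrm{MIP}^*=\mathrm{RE}$ [13]. We have replaced the challenges of their subgroup test by their conjunction.

**Theorem 1** ([11, Theorems 7.3 and 7.4], [12, Theorem 2.31]). *From a Turing machine one can compute a finite set $D$ of words in a finitely generated free group, and a family of accepted subsets of $D$, with the following property. If the machine halts, there is an action $\sigma$ on a finite nonempty set such that $\{w\in D:\sigma_wk=k\}$ is accepted at every point $k$. Otherwise there is $c>0$ such that, in every finite action, this set is rejected at a fraction at least $c$ of the points.*

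Related undecidability results for local graph statistics appear in [14], [15]. The use of colors to certify fixed points, as in Section V-B, also appears in [9]. Appendix A combines Fagin's theorem [16] with the idea, familiar from tilings [17], of enforcing a computation by local rules. Lemma 4 is a junta theorem of the kind proved by Friedgut [18] and Bourgain [19], and its proof adapts Friedgut's argument.

## IV. Problem Statement

Let $(X_i,Y_i)$ be independent pairs with law $p$ on $\mathcal W\times\mathcal W$, where $\mathcal W$ is finite. Editing is *reversible* if $p(x,y)=p(y,x)$. The marginals are then equal, so the editing is stationary in the sense of [1].

Codewords are binary, and their positions are called *cells*. The extended Hamming distance $d$ is the number of disagreements in common cells plus the difference of the lengths.

A *block code* has one fixed-length encoder for $X_1^n$, another for $Y_1^n$, and a common decoder. A *variable-length code* applies one injective encoder with prefix-free image to both words. With $A$ and $B$ the two codewords and $\ell$ denoting length, set
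$$K=\tfrac1n\mathbb E\,\ell(A),\qquad L=\tfrac1n\mathbb E\,\ell(B),\qquad M=\tfrac1n\mathbb E\,d(A,B).$$

**Definition 1** ([1]). A triple belongs to $\mathfrak P_B$ if, for every $\delta>0$ and all large $n$, some block code has both error probabilities below $\delta$ and parameters exceeding the triple by at most $\delta$. The set $\mathfrak P_V$ is defined in the same way with variable-length codes.

Our proofs apply equally if "all large $n$" is replaced by "infinitely many $n$." For reversible $p$, let
$$M_B(p)=\min\{M:(H(X),H(X),M)\in\mathfrak P_B\},$$
and define $M_V(p)$ likewise. Logarithms are binary, and $h_2$ is the binary entropy function.

We identify a vector $v$ over $\mathbb F_2$ with its support and write $|v|$ for its weight. A set $T\subseteq\mathbb F_2^C$ is regarded as a graph whose edges join points at distance one. An *embedding* of $T$ is an injection into a hypercube that takes edges to edges. A *placement* is an embedding of the form $t\mapsto z+\lambda(t)$, where $\lambda$ is an injection of coordinates, extended linearly.

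## V. Permutations and Wiring Diagrams

### A. Rules

A *labeled action* is an action $\sigma$ of a free group on a finite nonempty set, with a label at each point. Given a finite set $D$ of words, the *view* from a point $k$ consists of its *fixed set* $\{w\in D:\sigma_wk=k\}$ and the labels of the points $\sigma_wk$, indexed by $w\in D$.

**Definition 2.** A *rule* specifies finitely many generators, finitely many labels, a finite set $D$, and a set of accepted views. Each label carries a *mark* in $\{0,1,2\}$. A distribution $\tau$ on marks is *realizable* if some labeled action has mark frequencies $\tau$ and only accepted views. It is *approximable* if, along some sequence of labeled actions, the mark frequencies tend to $\tau$ and the fraction of rejected views tends to zero.

**Proposition 1.** *There are one rule and an algorithm that maps each Turing machine to a positive rational distribution $\tau$, such that $\tau$ is realizable if the machine halts and is not approximable otherwise.*

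*Proof:* See Appendix A. ∎

This rule is fixed from now on. Enlarging $D$, we assume that it contains the identity $1$, the generators, and their inverses, and that it is closed under taking suffixes of reduced words.

### B. Covers

Define a bipartite *base graph*, whose vertices we call *kinds*. The *host kinds* are $\mathsf a,\mathsf b,\mathsf c$. For each $w\in D$ there are *guest kinds* $\langle\mathsf{ab},w\rangle$, $\langle\mathsf{bc},w\rangle$, and $\langle\mathsf{ac},w\rangle$, each adjacent to the two host kinds in its name.

A *color* is an accepted view together with a number in $\{1,\dots,2|D|+1\}$. The label and mark of a color are those that its view records at the word $1$.

An *$n$-fold cover* has vertices $(v,k)$, where $v$ is a kind and $1\le k\le n$. Over each base edge it has a perfect matching with colored edges. Each vertex of kind $\mathsf b$ also carries a mark. List the following colored walks in the base graph.

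- **(W1)** The walk $\mathsf a,\langle\mathsf{ab},w\rangle,\mathsf b,\langle\mathsf{bc},w'\rangle,\mathsf c,\langle\mathsf{ac},w'w\rangle,\mathsf a$ with any colors, whenever $w,w',w'w\in D$.
- **(W2)** Every walk along two distinct edges with different colors, centered at $\mathsf b$ or at some $\langle\mathsf{ab},w\rangle$.
- **(W3)** For $w\ne1$, the walk $\mathsf b,\langle\mathsf{ab},1\rangle,\mathsf a,\langle\mathsf{ab},w\rangle,\mathsf b$, whenever $w$ is in the fixed set of its first color.
- **(W4)** For $w\neq1$, the walk $\langle\mathsf{ab},1\rangle,\mathsf a,\langle\mathsf{ab},w\rangle$ with colors $q,q'$, in two cases: the label that $q$ records at $w$ is not the label of $q'$; or $q=q'$ and $w$ is not in the fixed set of $q$.
- **(W5)** The walk $\mathsf b,\langle\mathsf{ab},1\rangle$ with any color.

A *violation* is a path in the cover, with distinct vertices, that projects onto a listed walk and has its colors. For (W5) we also require that the mark of the color differ from the mark of the $\mathsf b$-vertex. Thus (W1) and (W3) demand that certain walks close up.

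**Lemma 1.** *If $\tau$ is realizable, some cover has mark frequencies $\tau$ and no violations. If there is a sequence of covers with mark frequencies $\tau$ and $o(n)$ violations, then $\tau$ is approximable.*

*Proof:* Take a labeled action with only accepted views. Number its points greedily so that $k$ and $\sigma_wk$ get different numbers whenever they are distinct and $w\in D$. Let $q_k$ be the color formed by the view and number of $k$.

Let the guest $(\langle\mathsf{ab},w\rangle,k)$ join $(\mathsf a,k)$ to $(\mathsf b,\sigma_wk)$, and do the same for $\mathsf{bc}$ and $\mathsf{ac}$. Give color $q_k$ to both edges of every guest adjacent to $(\mathsf b,k)$, and color the remaining edges arbitrarily. Give $(\mathsf b,k)$ the mark of $k$. None of (W1)–(W5) then has a violation.

Conversely, the guests of a cover define bijections $\sigma^{\mathsf{ab}}_w,\sigma^{\mathsf{bc}}_w,\sigma^{\mathsf{ac}}_w$ between hosts. Number the hosts so that $\sigma_1^{\mathsf{ab}}$ and $\sigma_1^{\mathsf{bc}}$ are identities, and write $\approx$ for agreement outside $o(n)$ points. By (W1),
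$$\sigma^{\mathsf{bc}}_{w'}\sigma^{\mathsf{ab}}_w\approx\sigma^{\mathsf{ac}}_{w'w}.$$
Setting $w'=1$ and then $w=1$ gives $\sigma^{\mathsf{ab}}_w\approx\sigma^{\mathsf{ac}}_w\approx\sigma^{\mathsf{bc}}_w$.

Let $\sigma$ be the action in which each generator $s$ acts by $\sigma^{\mathsf{ab}}_s$. The relation for $s^{-1}s=1$, followed by induction on word length, gives $\sigma_w\approx\sigma_w^{\mathsf{ab}}$ for all $w\in D$.

Let $q_k$ be the color of the edge from $(\mathsf b,k)$ toward $\langle\mathsf{ab},1\rangle$, and give $k$ the label of $q_k$. For all but $o(n)$ points $k$, (W2) shows that the edge from $(\mathsf a,k)$ toward $\langle\mathsf{ab},w\rangle$ has color $q_{\sigma_wk}$. Then (W3) and (W4) show that the view from $k$ is the accepted view in $q_k$, again with $o(n)$ exceptions. By (W5), the mark frequencies tend to $\tau$. ∎

### C. Wires

Assign distinct large integers $\ell_e$ to the base edges $e$. Every vertex has one *socket* for each base edge $e$ at its kind. The socket is a copy of $\mathbb Z_{\ell_e}$, and its elements are called *pins*. A *key triple* is a set of three consecutive pins in a socket.

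Fix a surjection $\chi_e$ from the dihedral group of $\mathbb Z_{\ell_e}$ onto the colors. To *wire* an edge of a cover, choose a dihedral map $\psi$ whose image under $\chi_e$ is the color of the edge. Then connect each guest pin $\alpha$ of that socket to the host pin $\psi(\alpha)$.

A *step* $s$ is a listed colored walk together with one of its edges. To each step over $e$ assign
$$\Sigma_s=\{0,1,2,k_s\}\subset\mathbb Z_{\ell_e},$$
with distinct integers $4\le k_s<\ell_e/2$. The set $\psi(\Sigma_s)$ determines both $s$ and $\psi$. Indeed, a dihedral map taking $\Sigma_s$ to $\Sigma_{s'}$ preserves $\{0,1,2\}$, and the reflection $\alpha\mapsto2-\alpha$ takes $k_s$ out of the allowed range.

Each position along a listed walk is incident with one or two steps, which lie in different sockets. The position defines *signals* for vertices of its kind:

- At a guest, the signal is the union of the sets $\Sigma_s$ of the incident steps.
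- At a host, a signal is a union of sets $\psi_s(\Sigma_s)$, one for each incident step, where $\chi_e(\psi_s)$ is the color of that step.

At a $\mathsf b$-vertex we omit the signals of those walks (W5) whose color has the vertex's own mark.

Each vertex now receives a family $\mathcal E$ of sets of pins. For a host, $\mathcal E$ consists of the empty set, the key triples, and the signals. For a guest, it consists of the signals and all sets of at most three pins other than key triples. A *clash* is a nonempty set of wires whose set of ends at every vertex belongs to that vertex's family.

**Lemma 2.** *In a wired cover, every violation yields a clash on the edges of its path. If there is a clash, there is a violation.*

*Proof:* Given a violation, take on each edge the wires leaving the guest pins $\Sigma_s$ of its step. The vertices are distinct, so each one receives exactly one signal.

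Conversely, consider a clash. The host families show that each edge carries no wires, a key triple, or four wires. Hence every guest that is met has a signal. Every used edge therefore carries some $\Sigma_s$, and every host that is met also has a signal.

Since $\psi(\Sigma_s)$ determines $s$ and $\psi$, the two ends of a used edge name the same step, and the edge has the color of that step. Each vertex that is met occupies one position of one listed walk and uses exactly the steps at that position. Following the steps in both directions gives a lift of the whole walk. Its vertices occupy different positions, so they are distinct. For (W5), the presence of the host's signal gives the required mismatch of marks. ∎

## VI. Source Coding with Rigid Embeddings

### A. Rigid Sets

The families $\mathcal E$ will be realized as difference sets.

**Lemma 3.** *Let $P$ be finite, and let $\mathcal D\subseteq\mathbb F_2^P$ contain every vector of weight at most two. For all large $r$, there are a set $C\supset P$ of $r$ coordinates, a set $T\subset\mathbb F_2^C$ with $|T|\le r^{40}$, and a positive rational distribution $\mu$ on $T$, such that:*

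1. *$T$ is connected and contains $0$ and the unit vectors. Every embedding of $T$ is a placement.*
2. *$(T+T)\cap\mathbb F_2^P=\mathcal D$.*
3. *If $|v|\le3$ and $v\notin\mathbb F_2^P\setminus\mathcal D$, then any prescribed values on at most $32$ coordinates are taken by some $t$ with $t,t+v\in T$.*
4. *For distinct $\alpha,\beta\in C$, each of $t_\alpha$ and $t_\alpha+t_\beta$ takes each value with $\mu$-probability at least $1/8$.*

*Proof:* See Appendix B. ∎

For each guest kind, apply the lemma with $P$ its set of pins and $\mathcal D=\mathcal E$. Call the coordinates outside $P$ *spare*. By property 3, every set of at most three coordinates, other than a key triple, lies in $T+T$.

Add a fourth host kind, the *spare host*. It has one pin for each spare coordinate of each guest kind, and its family is $\{\emptyset\}$. The total number of host pins now equals the total number of guest coordinates.

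For each host kind, let $P$ contain three coordinates for each pin. The indicator of these three coordinates is the *port* of the pin. For a set $Z$ of pins, let $\widehat Z$ be the sum of their ports. Let $\mathcal D$ consist of the vectors $\widehat Z$ with $Z\in\mathcal E$ and all vectors of weight at most three that are not ports. Lemma 3 gives a set $T$ with
$$\widehat Z\in T+T\iff Z\in\mathcal E.\tag{1}$$
Kind $\mathsf b$ has three such sets, one for each mark. We use the same $r$ for all hosts.

Let $k_H=4$ and $k_G$ be the numbers of host and guest kinds, and put
$$K_*=k_Hr,\qquad M_\theta=k_H+3\theta k_G .$$
Take $r$ so large that $\log3+\sum_v\log|T_v|<K_*$ for each mark, where the sum is over all kinds. Let $\mu_*$ be the least atom of any of the distributions $\mu$.

### B. The Source

A letter consists of a mark, a *ballast* symbol from a set of size $2^{K_*+1}$, and a state in $T_v$ for each kind $v$. This defines the fixed alphabet $\mathcal W$.

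The source has rational parameters $\tau$, $0<\theta\le1$, and $0<\epsilon\le\mu_*/2$, together with a rational ballast distribution. The mark has law $\tau$, and the ballast is independent of it. Neither is ever edited.

Given the mark and ballast, the components are independent and are edited independently. Put $\omega=1$ for hosts and $\omega=\theta$ for guests. With probability $\epsilon\omega$, the old and new states of a component form a uniformly random oriented edge of $T$. The remaining probability is placed on the diagonal so that both marginals equal $\mu$.

This editing is reversible. From any state, a component stays unchanged with probability at least $1-\epsilon/\mu_*\ge1/2$. Its transition operator is therefore positive semidefinite.

In a block, the component of kind $v$ in letter $k$ is called the *site* $(v,k)$.

### C. Achievability

**Proposition 2.** *If $\tau$ is realizable and $R\ge\max(K_*,H(X))$, then $(R,R,\epsilon M_\theta)\in\mathfrak P_B\cap\mathfrak P_V$.*

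*Proof:* By Lemmas 1 and 2, there is a wired $n_0$-fold cover with mark frequencies $\tau$ and no clash. Add $n_0$ spare hosts and wire the spare coordinates to them.

Consider $n_0$ letters whose marks are those of the cover. Allocate $r$ cells to each host $i$, and store in them $x_i+\widehat Z_i$, where $Z_i$ is the set of its pins wired to guest coordinates that equal one. This uses $K_*$ cells per letter. A host edit changes one cell and a guest edit changes three. By the triangle inequality, the expected cost per letter is at most $\epsilon M_\theta$.

Suppose that two assignments of states give the same word, and consider the wires whose guest bits differ. By (1), their ends at each host belong to its family. In particular, no spare coordinate differs. By Lemma 3(2), their ends at each guest also belong to its family. Since there is no clash, this set of wires is empty. The guests therefore agree, and then so do the hosts.

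Now let $n$ be large. Take a typical set of at most $2^{n(H(X)+\delta)}$ words, all with mark frequencies within $\delta$ of $\tau$. Using only the mark sequence, divide all but $O(\delta n)$ letters into groups of the above form. Store the states of the other letters verbatim. Pad to $m=\lceil n(R+c\delta)\rceil$ cells, with a sufficiently large constant $c\ge2$.

Add to this word a mask in $\mathbb F_2^m$, chosen independently and uniformly for each sequence of marks and ballast symbols. Editing never changes the mask. A given typical word shares its codeword with another typical word with probability at most $2^{-\delta n}$. Thus some choice of masks gives a block code with vanishing error and cost at most $\epsilon M_\theta+O(\delta)+o(1)$.

For a variable-length code, write $0$ before the codeword of each correctly decoded word. Encode every other word by $1$ followed by a fixed-length verbatim description. This changes the rate and cost by $o(1)$. Finally, let $\delta\to0$. ∎

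## VII. The Structure of Efficient Codes

Throughout this section, $\theta$ and $\epsilon$ are reciprocals of positive integers.

**Theorem 2.** *Fix a rational $\tau$. Suppose that for every $\theta$ and every sufficiently small $\epsilon$, some rational ballast distribution gives*
$$(K_*+\epsilon,\;K_*+\epsilon,\;\epsilon M_\theta)\in\mathfrak P_B\cup\mathfrak P_V .$$
*Then $\tau$ is approximable.*

The proof occupies the rest of the section. Since $n\to\infty$ before $\epsilon\to0$, many sites are edited at once, and a good code need not respond gently to a single edit. We first replace the codes by maps that do.

### A. Schemes and Truncation

A *scheme* of length $n$ consists of $n$ fixed marks and a map $F:\prod_iT_i\to\mathbb F_2^m$, where $i$ ranges over the sites. Points of the product are *configurations*. We now write $X$ for a configuration with law $\prod_i\mu_i$ and $Y$ for its edited version. The *rate*, *equivocation*, and *cost* of the scheme are
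$$m/n,\qquad H(X\mid F(X))/n,\qquad \mathbb E|F(X)+F(Y)|/n .$$

Write $x^{i\to t}$ for $x$ with site $i$ set to $t$. The influence of site $i$ on cell $j$ is
$$I_{ij}=\Pr[F_j(X^{i\to t})\ne F_j(X^{i\to t'})],$$
where $(t,t')$ is a uniform oriented edge of $T_i$. For a bipartite graph $J$ between sites and cells, put $I(J)=\frac1n\sum_{(i,j)\in J}I_{ij}$. The *stretches* $s_H$ and $s_G$ are the corresponding sums over all pairs with $i$ a host and with $i$ a guest.

Schemes of equal length can be *mixed* with rational weights by placing copies side by side in those proportions. Rate, equivocation, cost, stretches, and mark frequencies all average under mixing.

To *truncate* $F$ to a graph $J$, draw an independent configuration $Z$. Evaluate each $F_j$ using the actual states at the $J$-neighbors of $j$ and the states of $Z$ elsewhere. Then mix over $Z$. Averaged over the copies, the influences in $J$ are unchanged and all others vanish.

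Small equivocation gives local injectivity. The *fiber* through $x$ over a set $V$ of sites consists of the configurations that agree with $x$ outside $V$. Suppose that $V_1,V_2,\dots$ have size at most $b$ and that each site is in at most $c$ of them. Then
$$\sum_l\Pr[F\text{ is not injective on the fiber through }X\text{ over }V_l]\le c\,\mu_*^{-b}\,H(X\mid F(X)).\tag{2}$$
Indeed, a noninjective fiber has conditional entropy at least $\mu_*^b$, and
$$H(X_V\mid X_{V^c},F(X))\le\sum_{i\in V}H(X_i\mid X_{<i},F(X)).$$

For a $\{0,1\}$-valued function $\phi$ of the configuration, let $\phi=\sum_S\phi_S$ be its orthogonal (Efron–Stein) decomposition over sets of sites [20, Ch. 8]. Put
$$\operatorname{Inf}_B(\phi)=\sum_S\min(|S|,B)\,\|\phi_S\|_2^2 .$$
Each $T_i$ is connected, so each site's editing operator has spectral gap at least $\kappa\theta\epsilon$, for a constant $0<\kappa\le1$. These operators are positive semidefinite. Hence, when $\epsilon B\le1$,
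$$\Pr[\phi(X)\ne\phi(Y)]\ge2\sum_S\bigl(1-(1-\kappa\theta\epsilon)^{|S|}\bigr)\|\phi_S\|_2^2\ge\kappa\theta\epsilon\operatorname{Inf}_B(\phi).\tag{3}$$

**Lemma 4.** *For all $c,\delta>0$ there is $B$ with the following property. If $\operatorname{Inf}_B(\phi)\le c$, there is a set of at most $B$ sites such that resampling any given collection of the other sites changes $\phi$ with probability at most $\delta$.*

*Proof:* See Appendix C. ∎

**Lemma 5.** *For all $c\ge1$ and $\eta>0$ there is $B$ with the following property. Suppose that a scheme has rate at most $c$ and $\sum_j\operatorname{Inf}_B(F_j)\le cn$. Then there are a set $V$ of sites and a graph $J$, of maximum degree at most $B$ and with no edge at $V$, such that truncation to any $J'\supseteq J$ with no edge at $V$ increases the equivocation by at most $\eta$.*

*Proof:* Fix a small $\delta$. Let $B_0$ be given by Lemma 4 for $(c/\delta,\delta)$, and put $B=\lceil cB_0/\delta\rceil$. All but $\delta n$ cells satisfy $\operatorname{Inf}_{B_0}(F_j)\le c/\delta$. For these cells let $J_j$ be the set given by Lemma 4, and for the others let $J_j=\emptyset$.

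Let $V$ consist of the sites in more than $B$ of these sets, so that $|V|\le\delta n$. Put $J=\{(i,j):i\in J_j\setminus V\}$.

Let $G$ be the word obtained by truncating to $J'$, and put $\widetilde X=(Z_V,X_{V^c})$. The bit $G_j$ is obtained from $F_j(\widetilde X)$ by resampling some sites outside $J_j$. Thus $\mathbb E|G+F(\widetilde X)|\le2c\delta n$, and
$$\begin{aligned}H(X\mid G,Z)&\le H(X_V)+H(F(\widetilde X)\mid G)+H(\widetilde X\mid F(\widetilde X))\\&\le O(\delta n)+cn\,h_2(2\delta)+H(X\mid F(X)).\end{aligned}$$
Choose $\delta$ small enough. ∎

### B. From Codes to Single Edits

Assume the hypothesis of Theorem 2.

**Lemma 6.** *Fix $\theta$ and $\delta>0$. For all small $\epsilon$, there is a scheme with mark frequencies $\tau$, rate at most $K_*+\delta$, equivocation at most $\delta$, and cost at most $\epsilon(M_\theta+\delta)$.*

*Proof:* It suffices to obtain $O(\delta)$ in place of $\delta$. Take $\epsilon\le\delta$ and a long code with rates at most $K_*+2\delta$, error at most $\delta$, and cost at most $\epsilon(M_\theta+\delta)$. Let $U$ be the sequence of marks and ballast symbols.

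*Block codes.* Pad the two encoders $f,g$ with zeros to equal length. Positive semidefiniteness of editing, applied to the real function $f_j-g_j$, gives
$$2\Pr[f_j(X)\ne g_j(Y)]\ge\Pr[f_j(X)\ne f_j(Y)]+\Pr[g_j(X)\ne g_j(Y)].$$
So one of the encoders can serve both versions at no greater cost. Mix its restrictions over the values of $U$. Fano's inequality bounds the equivocation.

*Variable-length codes.* Let $\ell$ be the length of the codeword, and put $k_0=\lceil(K_*+2)/\delta^2\rceil+1$. Constants in this paragraph may depend on $\theta$ and $\delta$. The distance between codewords is at least the difference of their lengths. By averaging, for each $k\le k_0$ we can therefore choose a threshold $t_k\in((k-1)\delta n,k\delta n]$ such that editing changes the indicator of $\ell>t_k$ with probability $O(\epsilon)$. Outside a set of values $u$ of probability $\delta$, all these probabilities remain $O(\epsilon)$ given $U=u$. For such $u$, (3) and Lemma 4 give a set $V_u$ of $O(1)$ sites such that resampling the others changes some indicator with probability at most $\delta$. For the remaining $u$, put $V_u=\emptyset$.

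Draw a source word $(u,z)$. Define a scheme that replaces the states in $V_u$ by those of $z$, encodes, and cuts or zero-pads the result to $\lceil\ell(u,z)+2\delta n\rceil$ cells. Mix these schemes over $(u,z)$. The rate is at most $K_*+O(\delta)$.

A codeword is cut only if $u$ is exceptional, a threshold separates the two lengths, or $\ell(u,z)>(k_0-1)\delta n$. These events have total probability at most $3\delta$. An uncut codeword can be identified because the code is prefix-free. For large $n$, the equivocation is therefore $O(\delta)$.

Finally, editing leaves all of $V_u$ unchanged with probability at least $(1-\epsilon/\mu_*)^{|V_u|}$, whatever the states. Freezing these sites increases the cost by at most the reciprocal factor, which tends to one as $\epsilon\to0$. ∎

For a sequence of schemes, a *bounded graph* means one graph for each scheme, with a common bound on the degrees.

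**Lemma 7.** *There is a sequence of schemes with mark frequencies $\tau$, rate at most $K_*+o(1)$, equivocation $o(1)$, and*
$$s_H\le k_H+o(1),\qquad s_G\le3k_G+o(1).\tag{4}$$
*It can be chosen so that, for every $\eta>0$, some bounded graph $J$ satisfies $I(J^c)\le\eta+o(1)$.*

*Proof:* Fix $\theta$ and take a scheme from Lemma 6. By (3), Lemma 5 applies with $c$ and $B$ independent of $\epsilon$. Let $J$ be the resulting graph.

By positive semidefiniteness, editing only the $J$-neighbors of a cell $j$ changes $F_j$ with no greater probability than editing all sites. Considering the events that exactly one neighbor changes gives
$$\epsilon(1-\epsilon/\mu_*)^B\sum_{i:(i,j)\in J}\omega_iI_{ij}\le\Pr[F_j(X)\ne F_j(Y)].$$
Truncate to $J$, choosing first the tolerances in Lemmas 5 and 6 and then $\epsilon$ small. The resulting scheme has rate at most $K_*+\theta^2$, equivocation at most $\theta^2$, and
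$$s_H+\theta s_G\le k_H+3\theta k_G+\theta^2 .$$
On an injective one-site fiber, every edge changes at least one cell. Thus (2) gives $s_H\ge k_H-O(\theta^2)$, and so $s_G\le3k_G+O(\theta)$. Letting $\theta\to0$ produces a sequence with all the stated properties except possibly the last.

For each integer $b$, let $J_b$ maximize $I(J)$ among graphs of maximum degree at most $b$. Pass to a subsequence on which $I(J_b)\to I_b$ for every $b$. Then $I_b$ increases to a finite limit $I_\infty$.

Connectivity of the sets $T_i$ gives
$$\operatorname{Inf}_B(F_j)\le\sum_i\mathbb E\operatorname{Var}(F_j\mid X_{\{i\}^c})=O\Bigl(\sum_iI_{ij}\Bigr)$$
for every $B$. So Lemma 5 applies to the whole sequence with one constant $c$. Apply it with $\eta=1/k$ to obtain $J$ and $V$, and put $J^*=J\cup J_1\cup\dots\cup J_k$. The degrees of $J^*$ are bounded in terms of $k$ alone. Hence a sufficiently late scheme satisfies
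$$I(J^*)\le I_\infty+1/k,\qquad I(J_b)\ge I_b-1/k\quad(b\le k).$$
Truncate it to $J^*$ with the edges at $V$ removed, and take the result as the $k$th scheme of a new sequence. The earlier properties persist. The influence outside the copies of $J_b$ is at most $I_\infty-I_b+2/k$, which proves the last assertion. ∎

### C. Local Rigidity

We next determine the cheapest way to make room for a guest. Let $\mathcal Y$ be a product of any number of host sets, with the product distribution. Its ports are the ports of its factors.

**Lemma 8.** *Let $\Phi(y)=z+\lambda(y)$ and $\Phi'(y)=z'+\lambda'(y)$ be placements of $\mathcal Y$ with disjoint images. Suppose that $\Phi(y)+\Phi'(y)$ is supported on the cells used by $\lambda$ with probability greater than $7/8$. Then either $\Phi+\Phi'$ is constant and is the image under $\lambda$ of a port, or*
$$\mathbb E|\Phi(y)+\Phi'(y)|\ge3+\mu_*^{32}.$$

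*Proof:* Property 4 of Lemma 3 passes to products. A cell used by $\lambda'$ but not by $\lambda$ would differ with probability at least $1/8$. So both placements use the same cells, and they agree on all other cells. Hence
$$\Phi(y)+\Phi'(y)=\lambda(u(y)),\qquad u(y)=y+\pi y+c,$$
for a permutation $\pi$ of the coordinates and a constant vector $c$.

Let $A$ consist of the coordinates that are moved by $\pi$ or lie in $c$. Each belongs to $u(y)$ with probability at least $1/8$, so we may assume $|A|\le32$. The vector $u(y)$ depends only on $y|_A$. By Lemma 3(3), every pattern on $A$ occurs, and it has probability at least $\mu_*^{32}$.

Suppose that $|u(y)|\le3$ and $u(y)$ is not a port. Applying Lemma 3(3) in each factor gives $y'\in\mathcal Y$ with $y'|_A=y|_A$ and $y'+u(y)\in\mathcal Y$. Then $\Phi'(y')=\Phi(y'+u(y))$, contradicting disjointness.

Thus every $u(y)$ is a port or has weight at least four. If the second case ever occurs, the inequality follows. Otherwise $u$ is a port for every pattern on $A$. Changing one bit of the pattern changes $u$ in at most two places, whereas distinct ports differ in six. So $u$ is constant. ∎

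Fix the sequence of Lemma 7. Consider sets of pairs $(w,x)$, where $w$ is a site or cell and $x$ is a configuration. The *mass* of such a set is $1/n$ times the expected number of $w$ for which $(w,X)$ belongs to it. The set is *negligible* if its mass tends to zero. A property holds for *almost all* pairs if it fails only on a negligible set.

Given a bounded graph and a fixed radius, the *window* of $(w,x)$ is the fiber through $x$ over the sites in the ball around $w$. We use two facts repeatedly.

**(F1)** *Given a negligible set, almost all $(w,x)$ have the following properties: $F$ is injective on the window, and no pair formed by a member of the ball and a configuration in the window lies in the given set.*

Balls have bounded size and bounded overlap. The first property follows from (2). The second follows because the probabilities of configurations in one window have bounded ratios.

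Say that site $i$ *touches* cell $j$ at $x$ if $F_j$ is not constant on the fiber through $x$ over $i$. Say that $J$ *confines* $(i,x)$ if each cell touched by $i$ at $x$ is $J$-adjacent to every site that touches it at $x$.

**(F2)** *For every $\eta>0$, some bounded graph confines all pairs $(i,x)$ outside a set of mass $\eta+o(1)$.*

The probability that $i$ touches $j$ is $O(I_{ij})$. By Lemma 7, choose $J_1$, with degree bound $b$, that misses at most $(\eta/2+o(1))n$ touching pairs in expectation. Then choose $J_2$ that misses at most $(\eta/(2b)+o(1))n$. A site not confined by $J_1\cup J_2$ either touches a cell outside $J_1$ or is $J_1$-adjacent to a cell touched outside $J_2$. This proves (F2).

In particular, given a negligible set of pairs $(j,x)$, almost no pair $(i,x)$ touches such a cell $j$ at $x$.

A host is *placed* at $x$ if $F$ restricts to a placement on its one-site fiber. It then *owns* the $r$ cells used by that placement. The images of its ports are called *ports at $x$*.

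**Lemma 9.** *For every bounded graph $J_0$ and every fixed radius $\rho\ge2$, the following hold for almost all pairs of the relevant type.*

- *(a) Host $i$ is placed at $x$.*
- *(b) Cell $j$ has exactly one owner at $x$.*
- *(c) For every oriented edge $(t,t')$ of guest $g$, the vector $F(x^{g\to t})+F(x^{g\to t'})$ is a port at $x^{g\to t}$, and each of its cells has one owner there. This vector does not depend on the states of the hosts within distance $\rho$ of $g$.*
- *(d) On the window of $(i,x)$, the map $F$ is injective and additive, meaning that*
$$F(y)=F(x)+\sum_l\bigl(F(x^{l\to y_l})+F(x)\bigr).$$

*Proof:* (a) Almost all one-site fibers are injective. On such a fiber, the average number of cells changed by an edge is at least one. It exceeds one by a fixed amount unless the restriction is an embedding. Apply (4) and Lemma 3(1).

Now suppose that $F$ is injective on a fiber over several hosts, all of which are placed throughout that fiber. A square formed by edges of two hosts maps to a four-cycle of the hypercube, whose opposite sides are equal vectors. By connectivity, $F$ is additive on the fiber. Two of these hosts cannot own the same cell, since each host set contains $0$ and the unit vectors and $F$ is injective. Therefore
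$$F\text{ is a placement of the product of these host sets.}\tag{5}$$

(b) Take $J$ from (F2). The confined placed hosts account for at least $(K_*-r\eta-o(1))n$ ownerships in expectation. All owners of the cells in question are $J$-neighbors of those cells. By (a), (F1), and (5), almost every cell has at most one owner among its $J$-neighbors. The exceptional cells account for $o(n)$ of these ownerships, because $J$ is bounded.

Thus the cells with exactly one owner have mass at least $K_*-r\eta-o(1)$. All cells together have mass at most $K_*+o(1)$, and $\eta$ is arbitrary.

(c) Take $J\supseteq J_0$ from (F2). For a guest $g$, let $H_g$ be the set of hosts within $J$-distance $\rho$. Fix an edge $(t,t')$ of $g$ and the states of all sites outside $H_g\cup\{g\}$. Setting $g$ to $t$ and to $t'$ gives two maps $\Phi,\Phi'$ on the states of $H_g$. By (F1) and (5), outside a negligible set they are placements with disjoint images.

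Suppose that $g$ is confined at $x^{g\to t}$ and that every cell it touches has an owner there. Those owners lie in $H_g$, so $\Phi+\Phi'$ is supported at this configuration on the cells used by $\Phi$. Setting $x_g=t$ inflates probabilities by at most $1/\mu_*$. By (b), (F2), and Markov's inequality, the hypotheses of Lemma 8 therefore fail on mass $O(\eta)+o(1)$. The implied constant does not depend on $J$.

Let $\zeta$ be the mass on which the second alternative of Lemma 8 holds, averaged over the edges. Then
$$s_G\ge3k_G+\mu_*^{32}\zeta-O(\eta)-o(1).$$
By (4), $\zeta=O(\eta)+o(1)$. Elsewhere the difference is a port, independent of the states of $H_g$. Since $J\supseteq J_0$ and $\eta$ is arbitrary, this proves (c), with unique ownership following from (b) and (F2).

(d) By (F1), we may assume that $F$ is injective on the window and that (a) and (c) hold throughout it, the latter with radius $2\rho$. It suffices to show that opposite sides of every square have equal differences under $F$. For two hosts this follows from (5), and for a host and a guest it follows from (c).

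For two guests, let the four differences be $v_1,v_2,v_3,v_4$ in cyclic order. Consecutive ones are ports at their common corner, and their cells have unique owners. They are distinct by injectivity, and hence disjoint. Since the four vectors sum to zero, $v_1\subseteq v_3$. Both have weight three, so $v_1=v_3$ and $v_2=v_4$. ∎

### D. Recovering the Cover

*Proof of Theorem 2:* Fix $\eta>0$, take $J$ from (F2), and use balls of radius $12$. Call a site *good* at $x$ if it is confined, Lemma 9(d) holds for its window, and Lemma 9(a)–(c) hold for all members of its ball throughout that window. Choose a late scheme and a configuration $x$ with at most $2\eta n$ sites that are not good. The constants below do not depend on $J$.

*Wires.* Let $g$ be a good guest. Every cell that it touches has a unique owner at $x$, within distance two of $g$. By additivity, that owner uses the same coordinate map whatever the state of $g$. So by Lemma 9(c), every edge of $g$ changes $F$ by a port at $x$.

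These ports are pairwise disjoint or equal. The map $t\mapsto F(x^{g\to t})+F(x^{g\to0})$ is therefore an embedding of $T_g$ into the hypercube that they generate. By Lemma 3(1), it is a placement. It assigns a distinct host pin to each coordinate of $g$, and we draw a wire between the two.

Two good guests cannot be wired to the same pin. They would lie in one window, and additivity would contradict injectivity. There are as many host pins as guest coordinates, so all but $O(\eta n)$ hosts are good and have all their pins wired. Call these hosts *full*.

Consider a nonempty set of wires whose ends lie in the ball of a good site, and let $Z_i$ be its set of ends at site $i$. It is impossible that
$$Z_g\in T_g+T_g\ \text{ for every guest }g,\qquad \widehat Z_i\in T_i+T_i\ \text{ for every host }i.\tag{6}$$
Otherwise, choose two configurations in the window with these differences. Each wire contributes its port twice to the sum of their codewords. By additivity the codewords are equal, a contradiction.

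*Sockets.* Apply this observation to the three wires at a key triple of a full host. The host condition in (6) holds by (1). The guest conditions hold unless the three wires end at a key triple of a single guest. So the wires take key triples to key triples.

Two distinct key triples share two pins exactly when they are consecutive in one socket. The cycle of key triples in a host socket therefore maps injectively onto the cycle of one guest socket. The two sockets have equal length, so they belong to the same base edge. Each pin is the unique common element of three consecutive key triples, so the map on pins is dihedral.

*The cover.* We have obtained partial matchings over the base edges, colored by the maps $\chi_e$ and missing $O(\eta n)$ edges. Complete them arbitrarily, and use the marks of the scheme.

Suppose that a violation uses no added edge. By Lemma 2 it gives a clash, which satisfies (6). Its path has at most six edges, each spanning $J$-distance at most two, so it lies in the ball of a full host. This is impossible.

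Every violation therefore uses an added edge, and each edge lies in a bounded number of lifts of listed walks. The cover has mark frequencies $\tau$ and $O(\eta n)$ violations. Since $\eta$ is arbitrary, Lemma 1 shows that $\tau$ is approximable. ∎

## VIII. Limits on General Characterizations

**Theorem 3.** *Consider binary storage with extended Hamming distance. There are a finite alphabet $\mathcal W$ and an algorithm that, given a Turing machine, lists reversible rational sources $p_k$ on $\mathcal W\times\mathcal W$, with marginal entropies $H_k$, and rationals $K_k\ge H_k$ and $M_k$, such that:*

1. *If the machine halts, then $(H_k,H_k,M_k)\in\mathfrak P_B(p_k)\cap\mathfrak P_V(p_k)$ for every $k$.*
2. *If it does not halt, then $(K_k,K_k,M_k)\notin\mathfrak P_B(p_k)\cup\mathfrak P_V(p_k)$ for some $k$.*

*Proof:* Compute $\tau$ by Proposition 1. List all pairs $(\theta,\epsilon)$ of reciprocals of positive integers with $\epsilon\le\mu_*/2$.

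The entropy of the source is below $K_*$ with constant ballast and at least $K_*+1$ with uniform ballast. For each pair, a search therefore finds a rational ballast distribution with $K_*<H(X)<K_*+\epsilon$. Output this source, with $K_k=K_*+\epsilon$ and $M_k=\epsilon M_\theta$. Part 1 follows from Proposition 2, and part 2 from Theorem 2. ∎

**Corollary 1.** *For binary storage, extended Hamming distance, and reversible rational sources on this alphabet:*

1. *No algorithm, given $p$ and a rational $\delta>0$, always approximates $M_B(p)$ within $\delta$.*
2. *The set of rational $(p,K,M)$ with $(K,K,M)\notin\mathfrak P_B(p)$ is not recursively enumerable.*

*Both statements also hold for $M_V$ and $\mathfrak P_V$.*

*Proof:* By Theorem 3, a machine fails to halt exactly when $M_B(p_k)>M_k$ for some $k$. It also fails to halt exactly when $(K_k,K_k,M_k)\notin\mathfrak P_B(p_k)$ for some $k$. An algorithm of either kind would therefore enumerate the nonhalting machines. The variable-length case is identical. ∎

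**Definition 3.** A *finite-letter formula* for an alphabet specifies an integer $k$, finitely many auxiliary variables with fixed finite alphabets, and finitely many nonstrict inequalities. The inequalities are affine, with rational coefficients, in $K,L,M$ and the joint entropies and probabilities of the variables. The formula describes the triples for which some conditional law of the auxiliary variables, given $(X_1^k,Y_1^k)\sim p^{\otimes k}$, satisfies the inequalities.

Markov conditions, functional dependence, expected distortions, and time-sharing can all be expressed in this form. Single-letter formulas are the case $k=1$.

**Corollary 2.** *In the setting of Corollary 1, no finite-letter formula describes $\mathfrak P_B$ for all reversible sources on $\mathcal W$. The same holds for $\mathfrak P_V$.*

*Proof:* For rational $(p,K,L,M)$, minimize the largest violation of the inequalities over the compact set of conditional laws. The objective has a computable modulus of continuity, so the minimum can be approximated to any accuracy. It is positive exactly when the triple lies outside the described region. The complement of that region is thus recursively enumerable, contrary to Corollary 1. ∎

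## IX. Discussion and Conclusions

The embedding problem of [1] cannot be reduced to a finite optimization, even with binary storage, Hamming distance, and a fixed source alphabet. For our sources, the reason is that the positions of a memoryless block can be grouped according to any finite graph, and efficient rewriting depends on which graphs exist.

The unedited marks and ballast serve to fix the alphabet and to reach the entropy rate. If the alphabet may vary, the construction can be applied directly to the test of Theorem 1, with one label and with constant mark and ballast. The sets of Lemma 3 can be found by exhaustive search. The least cost at a given rational rate is then uncomputable even for irreducible reversible editing.

The result has three limits. Our alphabet is enormous, so binary sources may still admit a formula. We have not produced an individual source whose optimal cost is a noncomputable number, and we give no lower bound on the gap in Theorem 3, so coarse approximation is not excluded. Finally, the proof treats cells separately and does not cover the Levenshtein distance.

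## Appendix A: Proof of Proposition 1

*A normal form.* An *instance* consists of nine finite sets of triples of indices: $R_*$, and $R_\beta$ for $\beta\in\{0,1\}^3$. Permutations $\sigma_0,\sigma_1,\dots$ satisfy it at a point $k$ if:

- $\sigma_a\sigma_bk=\sigma_ck$ for every $(a,b,c)\in R_*$;
- for every $(a,b,c)\in R_\beta$, the indicators that $\sigma_a,\sigma_b,\sigma_c$ fix $k$ do not form the vector $\beta$.

Given the test of Theorem 1, enlarge its word set $D$ as in Section V-A. Introduce one permutation for each word, with a triple in $R_*$ for each product $w'w$ within $D$. Express acceptance by a 3-CNF formula with auxiliary variables, and introduce one more permutation for each such variable.

If the machine halts, the instance can be satisfied at every point. Double each point of a perfect action, and let each auxiliary permutation fix or exchange the two copies as required.

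Conversely, suppose that the instance can be satisfied at a fraction $1-o(1)$ of the points. By induction on length, the permutation for each word agrees with the corresponding product of generators at a fraction $1-o(1)$ of the points. Theorem 1 then implies that the machine halts.

Let $N\ge2$ be an integer whose binary expansion lists the instance in a fixed format, with all indices below $N$. Let $\tau$ be the binomial distribution with two trials and success probability $1/N$.

*One sentence for all instances.* Consider structures on $\mathbb Z_N$ with the predicates $x=0$ and $x+1=y$ and nine ternary relations. Whether these relations are the ones listed by $N$ can be decided in time polynomial in $N$.

Fagin's theorem [16] states that every isomorphism-invariant NP property of finite structures is defined by an existential second-order sentence. With zero and successor available, its first-order part can be made universal. To remove a subformula $\exists y\,\psi$, introduce a relation meaning that $\psi$ holds somewhere between $0$ and $y$, and another recording its value at $y=N-1$. Both are determined by universal axioms.

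We obtain one finite relational vocabulary and one quantifier-free formula $\varphi(x_1,\dots,x_d)$ with the following property. Whenever $N$ lists an instance, $\forall x\,\varphi$ has a model on $\mathbb Z_N$, and in every such model the nine relations are those of the instance. Adding unused variables, take $d$ to be at least three times the largest arity.

*The rule.* The generators are $e_1,\dots,e_d,\pi_1,\pi_2,\pi_3$. A label assigns truth values to the relational atoms in $x_1,\dots,x_d$ and to the atoms $x_i=0$, $x_i=x_j$, and $x_i\le x_j$, for $i\ne j$. Its mark is the number of true atoms among $x_1=0$ and $x_2=0$. At every point we require the following.

1. The $e_i$ commute, and $e_i$ preserves every atom that does not contain $x_i$.
2. The product $e_ie_j$ preserves the atom $x_i=x_j$. Any two of $x_i=0$, $x_j=0$, and $x_i=x_j$ imply the third.
3. If $x_i=0$, then $x_i\le x_j$. If $x_i\le x_j$ holds and $x_i=x_j$ does not, then after a step $e_i$, the atom $x_i\le x_j$ holds and $x_i=0$ does not.
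4. Where $x_i=x_j$ holds, replacing an occurrence of $x_i$ by $x_j$ does not change a relational atom.
5. The formula $\varphi$ holds. For $i\ne j$, read $x_i+1=x_j$ as $x_i=x_j$ after a step $e_i$. Read $x_i=x_i$ as true and $x_i+1=x_i$ as false.
6. Each $\pi_i$ preserves labels and commutes with $e_j$ for $j\ne i$. Where $x_1=x_2=x_3$, the three $\pi_i$ agree.
7. Where $R_*(x_1,x_2,x_3)$ holds, $\pi_1\pi_2$ agrees with $\pi_3$. Where $R_\beta(x_1,x_2,x_3)$ holds, the fixed-point indicators of $\pi_1,\pi_2,\pi_3$ do not form $\beta$.

These are conditions on views, and they do not depend on $N$.

*Halting implies realizability.* Let permutations of a set $\Omega$ satisfy the instance everywhere, with unused indices acting trivially. On $\Omega\times\mathbb Z_N^d$, let $e_i$ increment the $i$th coordinate and put $\pi_i(k,a)=(\sigma_{a_i}k,a)$. Label $(k,a)$ by the truth values at $a$ in one model of $\forall x\,\varphi$, ordering residues as $0,\dots,N-1$. All requirements hold, and the mark frequencies are $\tau$.

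*Approximability implies halting.* Take an approximating sequence. From a uniform point $k$, read the labels at $e_1^{a_1}\cdots e_d^{a_d}k$ for $a\in\mathbb Z^d$. Along a subsequence, these converge in law to a stationary random labeling of $\mathbb Z^d$ that obeys requirements 1–5.

By requirement 1, the atom $x_i=0$ holds exactly when $a_i$ lies in some set $Z_i\subseteq\mathbb Z$. By stationarity, $Z_i$ is almost surely empty or unbounded in both directions.

Suppose that $Z_i$ is nonempty. Requirement 3 gives a point where $x_i=x_j$ holds. Moving along $e_ie_j$ until $x_i=0$ shows that $Z_j$ is nonempty. For any $z\in Z_i$ and $z'\in Z_j$, requirement 2 gives $Z_i-z=Z_j-z'$. Thus either all the $Z_i$ are cosets of one subgroup $N'\mathbb Z$, or all are empty, in which case we set $1/N'=0$.

Given $N'$, stationarity makes the mark at the origin binomial with parameter $1/N'$. Since its law is $\tau$,
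$$\mathbb E[1/N']=1/N,\qquad\mathbb E[1/N'^2]=1/N^2 .$$
Hence $N'=N$ almost surely.

Measure coordinates from a point where all the atoms $x_i=0$ hold. By requirement 2, the atom $x_i=x_j$ holds exactly when $a_i\equiv a_j\pmod N$. A relational atom depends only on the residues of its arguments, and not on the variables that name them. To compare two such atoms, move variables unused in either to the required values, substitute them by requirement 4, and apply requirement 1. By requirement 5 we thus have a model of $\forall x\,\varphi$, so the nine relations are those listed by $N$.

Return to the finite actions. The following statements hold outside a fraction $o(1)$ of the points. Each point has an *address* $a\in\{0,\dots,N-1\}^d$, where $a_i$ counts the backward $e_i$-steps to a point with $x_i=0$. The equality atoms and the nine relations take their correct values at this address.

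Each $\pi_i$ preserves addresses. Indeed, for $j\ne i$, both $a_j$ and $a_i-a_j$ can be read from the labels along the $e_j$-orbit, which $\pi_i$ preserves.

The points of address zero form a fraction $N^{-d}+o(1)$ of the set. Write $(k,a)=e_1^{a_1}\cdots e_d^{a_d}k$ for such a point $k$. Requirement 6 gives $\pi_i(k,a)=(\sigma_{a_i}k,a)$, with maps $\sigma_0,\dots,\sigma_{N-1}$ that do not depend on $i$. Changing a fraction $o(1)$ of their values makes them permutations of the points of address zero. By requirement 7, they satisfy the instance at a fraction $1-o(1)$ of these points. So the machine halts. ∎

## Appendix B: Proof of Lemma 3

Call the coordinates outside $P$ *auxiliary*. A *request* is a vector $v$ together with prescribed values on at most 32 coordinates. List all requests in property 3, one unconstrained request for each $v\in\mathcal D$, and $r$ further unconstrained requests with $v=0$. There are $O(r^{35})$ requests.

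For each request, choose $t$ independently and uniformly subject to the prescribed values. Form two words, listing the supports of $t$ and $t+v$. In each word, put the auxiliary coordinates in an independent uniformly random order. Insert the coordinates from $P$ one at a time, after auxiliary letters number $80,160,240,\dots$.

Let $T$ consist of $0$, the unit vectors, and the indicator vectors of all intervals of these words. Its size is $O(r^{37})$. With probability tending to one, the following hold.

- **(i)** Every word has at least $r/3$ auxiliary letters. Words from different requests differ in at least $r/3$ auxiliary coordinates.
- **(ii)** If an interval contains at least 80 auxiliary letters of its word and omits at least 80, then no interval of another word has the same auxiliary part.
- **(iii)** Among the $r$ further vectors $t$, each of $t_\alpha$ and $t_\alpha+t_\beta$, for $\alpha\ne\beta$, takes each value with frequency at least $1/4$.

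Statements (i) and (iii) follow from Hoeffding's inequality and a union bound. For (ii), condition on supports satisfying (i). There are $O(r^{74})$ pairs of intervals, and each coincidence has probability at most $\binom{\lceil r/3\rceil}{80}^{-1}=O(r^{-80})$.

Fix such a choice. Property 3 holds by construction. For property 4, let $\mu$ be the average of the uniform distribution on $T$ and the empirical distribution in (iii).

*Property 1.* Shortening intervals shows that $T$ is connected. An embedding takes the unit vectors to distinct neighbors of the image of $0$, so it agrees with a placement on these points.

Let $t$ be an interval of length at least two, with first letter $\alpha$ and last letter $\beta$. By induction, the embedding agrees with the placement on $t\setminus\{\alpha\}$, $t\setminus\{\beta\}$, and $t\setminus\{\alpha,\beta\}$. The images of the first two have exactly two common neighbors, one of which is the image of the third. Injectivity forces the image of $t$ to be the other.

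*Property 2.* The inclusion $\mathcal D\subseteq T+T$ holds by construction. Conversely, take two members of $T$ with the same auxiliary part $W$.

If $|W|<80$, each contains at most one coordinate of $P$, so their sum has weight at most two. If $|W|\ge80$ and they come from the same word, they differ by at most one letter at each end. Again their sum has weight at most two.

Otherwise, by (ii), each omits fewer than 80 auxiliary letters of its word. By (i), the two words belong to the same request, and each interval contains all the $P$-letters of its word. Their sum is therefore the $P$-part of that request's vector $v$, which belongs to $\mathcal D$. ∎

## Appendix C: Proof of Lemma 4

We use the hypercontractive inequality [20, Ch. 10]. On a finite product space whose factors have atoms at least $\mu_*$, every function $h$ of degree at most $k$ satisfies $\|h\|_4\le(9/\mu_*)^{k/4}\|h\|_2$. By duality, the part of any function $g$ of degree at most $k$ satisfies
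$$\|g^{\le k}\|_2\le(9/\mu_*)^{k/4}\|g\|_{4/3}.\tag{7}$$

Let $k=\lceil4c/\delta\rceil$ and $B\ge k$. The sets $S$ with $|S|>k$ carry total squared norm at most $c/k\le\delta/4$. Put
$$w_i=\sum_{S\ni i,\ |S|\le k}\|\phi_S\|_2^2,\qquad V=\{i:w_i\ge k/B\}.$$
Since $\sum_iw_i\le k$, we have $|V|\le B$. Distribute the other sites greedily into $B$ bins, each of total $w$-weight at most $2k/B$.

For a bin $b$, let $g_b$ be $\phi$ minus its average over the sites in $b$. Thus $g_b$ is the sum of the $\phi_S$ for which $S$ meets $b$. Each $S$ meets at most $\min(|S|,B)$ bins, so
$$\sum_b\|g_b\|_2^2\le c,\qquad\|g_b^{\le k}\|_2^2\le2k/B .$$
Because $\phi$ is $\{0,1\}$-valued, $\|g_b\|_{4/3}^{4/3}\le\|g_b\|_1=2\|g_b\|_2^2$. With (7), this gives
$$\sum_b\|g_b^{\le k}\|_2^2\le(2k/B)^{1/3}\sum_b\|g_b^{\le k}\|_2^{4/3}\le2c\,(2k/B)^{1/3}(9/\mu_*)^{k/3},$$
which is at most $\delta/4$ for large $B$.

Hence $\sum_{S\not\subseteq V}\|\phi_S\|_2^2\le\delta/2$. Resampling any given collection of sites outside $V$ changes $\phi$ with probability at most twice this sum. ∎
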